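\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\aet}{~\text{a.e.}~t\in[0,T]}

\begin{document}

\title{An Elementary Proof of the Asymptotic KKT Conditions for
Continuous-Time Nonlinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns continuous-time nonlinear programs under equality and
inequality constraints. A theorem of do Monte, Moreira and de Oliveira states
that their local optimal solutions satisfy the Karush-Kuhn-Tucker conditions
asymptotically, with essentially bounded multipliers and no constraint
qualification. A short, self-contained proof is given, in which a smooth penalty
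function is minimized over a ball of $\R^n$ at each instant of time. Its tools
are compactness in $\R^n$, Fermat's rule and dominated convergence. The
conclusion is also strengthened: the gradient of the Lagrangian tends to zero in
the $L^1$ norm, rather than only weakly.

\textbf{Keywords:} Continuous-time programming, Sequential optimality
conditions, KKT, Penalty functions.
\end{abstract}

\section{Introduction}

Continuous-time programming goes back to Bellman's work on bottleneck problems
\cite{Bellman}. For nonlinear problems, optimality conditions of
Karush-Kuhn-Tucker (KKT) type are available under constraint qualifications,
such as the full rank and constant rank conditions of do Monte and de Oliveira
\cite{MO19,MO21}. Without a qualification, multipliers may fail to exist.

Sequential optimality conditions avoid this difficulty by asking only that the
KKT system hold with vanishing error along a sequence approaching the solution.
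In finite dimensions, they were studied by Andreani et al.\ \cite{AHM}. Kanzow
et al.\ \cite{KSW} and B\"orgens et al.\ \cite{BKMW} carried them over to Banach
spaces, where necessity is obtained under a reflexivity assumption that excludes
$L^\infty$. Mordukhovich and P\'erez-Aros \cite{MP} derived sequential
conditions for integral functionals, and Moreira and de Oliveira \cite{AWMP} did
so for control problems with mixed constraints, with multipliers in $L^1$.

For continuous-time programs, do Monte et al.\ \cite[Thm.~3.3]{MMO} stated that
every local optimal solution is a pointwise asymptotic KKT solution, with
multipliers in $L^\infty$. The result is quoted in \cite{CQ}, where it supports
a new constraint qualification. The argument in \cite{MMO}, which is the only
one we know of, applies Ekeland's principle on a space of control processes and
then a nonsmooth weak maximum principle to a sequence of auxiliary control
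problems. The multipliers are extracted by subdifferential calculus and a
measurable selection theorem, and the limit is taken with the Dunford-Pettis
theorem. One step of that argument needs correction; see Remark~\ref{rem:gap}.

The purpose of this work is to prove the same theorem, under the same
hypotheses, by elementary means. Two classical ideas are combined. The first is
that a minimizer of an integral under pointwise constraints minimizes the
integrand almost everywhere; see Rockafellar and Wets \cite[Thm.~14.60]{RW}. The
second is to obtain multipliers from a penalty function with a proximal term, as
in McShane \cite{McShane} and in \cite{AHM}. What we add is a choice of these
two terms that makes the finite-dimensional argument work at all instants
simultaneously. The proximal term is weighted by the Lipschitz modulus of the
objective, which keeps every minimizer in the interior of the ball and gives an
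integrable bound on the error. The penalty is logarithmic, which makes each
multiplier a bounded function of time. No subsequence, truncation or weak limit
is then needed, and the one selection result that we use is proved in a few
lines.

Section~\ref{sec:prelim} contains the problem, the hypotheses and two standard
lemmas with their proofs. In Section~\ref{sec:akkt}, the theorem is proved and
its limits are illustrated by an example. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We keep the setting of \cite{MMO}. Given $\phi:\R^n\times[0,T]\to\R$,
$h:\R^n\times[0,T]\to\R^p$ and $g:\R^n\times[0,T]\to\R^m$, the problem is
\[
\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^T\phi(x(t),t)\,dt\\[2mm]
\text{subject to} & h(x(t),t)=0,\quad g(x(t),t)\le0\aet,\\
& x\in L^\infty([0,T];\R^n).
\end{array}
\tag{CTP}
\]
We write $\Omega$ for its feasible set, $J=\{1,\dots,m\}$,
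$g_j^{\pm}=\max\{\pm g_j,0\}$ and $g^+=(g_1^+,\dots,g_m^+)$. The Lagrangian is
\[
L(x,u,v,t)=\phi(x,t)+u\cdot h(x,t)+v\cdot g(x,t).
\]
The norm $\|\cdot\|$ is Euclidean, and measurability refers to Lebesgue measure.
For a fixed $\bar x\in\Omega$, the open and closed balls with center $\bar x(t)$
and radius $r$ are written $B_r(t)$ and $\bar B_r(t)$.

\begin{definition}\label{def:local}
We call $\bar x\in\Omega$ a local optimal solution for (CTP) when, for some
$r>0$, every $x\in\Omega$ with $x(t)\in B_r(t)$ almost everywhere satisfies
$P(x)\ge P(\bar x)$.
\end{definition}

The hypotheses at $\bar x$ are the following, for some $r>0$.
\begin{itemize}
\item[(H1)] The function $\phi$ is measurable in $t$ for each $x$ and of class
$C^1$ in $x$ for almost every $t$; $\phi(\bar x(\cdot),\cdot)$ is integrable;
and, for some integrable $c_\phi\ge0$,
\[
|\phi(x,t)-\phi(y,t)|\le c_\phi(t)\|x-y\|
\quad\forall\,x,y\in\bar B_r(t)\aet.
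\]
\item[(H2)] The map $(h,g)$ has the same properties, with an integrable
Lipschitz modulus $c_{h,g}$.
\end{itemize}

A function $f:\R^n\times[0,T]\to\R$ is called \emph{Carath\'eodory} if it is
continuous in $x$ for each $t$ and measurable in $t$ for each $x$. In that case
$f(x(\cdot),\cdot)$ is measurable whenever $x(\cdot)$ is, as one sees by
approximating $x(\cdot)$ by simple functions.

We close the section with two standard facts. The first is the convergence of
the penalty method.

\begin{lemma}\label{lem:pen}
Let $f$ and $q\ge0$ be continuous functions on a compact set $S\subset\R^n$, and
suppose that $Z=\{x\in S:q(x)=0\}$ is nonempty. Then
\[
\lim_{k\to\infty}\,\min_S\,(f+kq)=\min_Zf.
\]
\end{lemma}

\begin{proof}
Clearly $\min_S(f+kq)\le\min_Zf$. If $a<\min_Zf$, the relatively open sets
$\{x\in S:f(x)+kq(x)>a\}$ increase with $k$ and cover $S$. By compactness, they
equal $S$ for all large $k$.
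\end{proof}

The second says that minimizers can be chosen measurably (compare
\cite[Thm.~14.37]{RW}). We deduce it from the first by minimizing the
coordinates one after another, a device of Filippov \cite{Filippov}.

\begin{lemma}\label{lem:sel}
Let $\rho>0$, and let $f$ and $q\ge0$ be Carath\'eodory functions with
$q(\bar x(t),t)=0$ for all $t$. There is a measurable function $z$ such that,
for all $t$, the point $z(t)$ minimizes $f(\cdot,t)$ over
$\{x\in\bar B_\rho(t):q(x,t)=0\}$.
\end{lemma}

\begin{proof}
Let $f_1=q$, $f_2=f$, and let $f_3,\dots,f_{n+2}$ be the coordinate functions
$x_1,\dots,x_n$. Put $S_0(t)=\bar B_\rho(t)$, and let $S_l(t)$ be the set of
minimizers of $f_l(\cdot,t)$ over $S_{l-1}(t)$. These sets are nonempty and
compact, $S_2(t)$ consists of the required minimizers, and
$S_{n+2}(t)\subset S_2(t)$ is a single point $z(t)$.

We show by induction on $l$ that $\mu_l[F](t):=\min_{x\in S_l(t)}F(x,t)$ is
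measurable for every Carath\'eodory function $F$. For $l=0$, it is the infimum
of the countably many measurable functions $F(\bar x(t)+y,t)$ with
$y\in\mathbb Q^n$ and $\|y\|\le\rho$. If the claim holds for $l-1$, then
$q_l:=f_l-\mu_{l-1}[f_l]$ is Carath\'eodory. On $S_{l-1}(t)$, the function
$q_l(\cdot,t)$ is nonnegative and its zero set is $S_l(t)$. By
Lemma~\ref{lem:pen},
\[
\mu_l[F](t)=\lim_{k\to\infty}\mu_{l-1}[F+kq_l](t),
\]
so the claim holds for $l$. In particular, each coordinate $z_i=\mu_{n+2}[x_i]$
is measurable.
\end{proof}

\section{Asymptotic Karush-Kuhn-Tucker Conditions}\label{sec:akkt}

We first recall Definitions 3.1 and 3.2 of \cite{MMO}, and then prove the main
result.

\begin{definition}
An AKKT sequence for (CTP) is a sequence $\{(x^k,u^k,v^k)\}_{k\in\N}$ in
$L^\infty([0,T];\R^n\times\R^p\times\R^m)$ such that
\begin{align}
&\int_0^T\nabla_xL(x^k(t),u^k(t),v^k(t),t)\cdot\gamma(t)\,dt\to0
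\quad\forall\,\gamma\in L^\infty([0,T];\R^n),\label{eq:a1}\\
&v_j^k(t)\,g_j^-(x^k(t),t)\to0\aet,~j\in J,\label{eq:a2}\\
&v_j^k(t)\ge0\aet,~j\in J.\label{eq:a3}
\end{align}
A point $\bar x\in\Omega$ at which (H1)--(H2) hold is a pointwise asymptotic KKT
(pw-AKKT) solution if some AKKT sequence satisfies $x^k(t)\to\bar x(t)$ almost
everywhere.
\end{definition}

The first assertion below is \cite[Thm.~3.3]{MMO}. The second sharpens
\eqref{eq:a1} and \eqref{eq:a2}.

\begin{theorem}\label{thm:main}
Every local optimal solution $\bar x$ for (CTP) at which (H1)--(H2) hold is a
pw-AKKT solution. Moreover, the associated sequence can be chosen so that
\begin{align}
&\int_0^T\|\nabla_xL(x^k(t),u^k(t),v^k(t),t)\|\,dt\to0,\label{eq:s1}\\
&v_j^k(t)\,g_j^-(x^k(t),t)=0\aet,~j\in J,~k\in\N.\label{eq:s2}
\end{align}
\end{theorem}

\begin{proof}
Take $r>0$ small enough for both Definition~\ref{def:local} and (H1)--(H2), and
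fix $\rho\in(0,r)$. After setting the data equal to zero for $t$ in a null set,
we may assume that (H1)--(H2) and the constraints at $\bar x(t)$ hold for every
$t$. Define
\[
G=(h,g^+),\qquad
q(x,t)=\tfrac12\log\bigl(1+\|G(x,t)\|^2\bigr),\qquad
w(t)=\frac{1+c_\phi(t)}{\rho}.
\]
The function $q$ is Carath\'eodory and nonnegative, and it vanishes exactly
where $h=0$ and $g\le0$. Since $s\mapsto\max\{s,0\}^2$ has derivative
$2\max\{s,0\}$, the function $q$ is differentiable in $x$, with
\begin{equation}\label{eq:gradq}
\nabla_xq=\frac{\sum_{i=1}^ph_i\nabla_xh_i+\sum_{j=1}^mg_j^+\nabla_xg_j}
{1+\|G\|^2}.
\end{equation}
The argument has three steps.

\medskip\noindent\textit{Optimality at almost every instant.}
By Lemma~\ref{lem:sel}, choose a measurable $z$ such that $z(t)$ minimizes
$\phi(\cdot,t)$ over $\{x\in\bar B_\rho(t):q(x,t)=0\}$. This set contains
$\bar x(t)$, so $\phi(z(t),t)\le\phi(\bar x(t),t)$, and both sides are
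integrable by (H1). On the other hand, $z\in\Omega$ and $z(t)\in B_r(t)$, so
$P(z)\ge P(\bar x)$. Hence $\phi(z(t),t)=\phi(\bar x(t),t)$ almost everywhere,
and Lemma~\ref{lem:pen} gives
\begin{equation}\label{eq:delta}
\delta_k(t):=\phi(\bar x(t),t)-\min_{x\in\bar B_\rho(t)}
\bigl[\phi(x,t)+kq(x,t)\bigr]\to0\aet.
\end{equation}

\medskip\noindent\textit{The penalized problems.}
By Lemma~\ref{lem:sel}, now with the zero function as constraint, choose a
measurable $x^k$ such that $x^k(t)$ solves
\begin{equation}\label{eq:Pk}
\text{minimize}\quad\phi(x,t)+kq(x,t)+w(t)\|x-\bar x(t)\|^2
\quad\text{over }x\in\bar B_\rho(t).
\end{equation}
Then $x^k\in L^\infty([0,T];\R^n)$. Put $d_k(t)=\|x^k(t)-\bar x(t)\|$. Comparing
$x^k(t)$ with $\bar x(t)$ in \eqref{eq:Pk}, we find
\[
w(t)\,d_k(t)^2\le\phi(\bar x(t),t)-\phi(x^k(t),t)-kq(x^k(t),t).
\]
The right-hand side is at most $\delta_k(t)$ by definition, and at most
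$c_\phi(t)d_k(t)$ by (H1) and $q\ge0$. Therefore
\begin{equation}\label{eq:d}
d_k(t)\to0\aet,\qquad w(t)\,d_k(t)\le c_\phi(t)\quad\forall\,t,k.
\end{equation}
The first statement says that $x^k(t)\to\bar x(t)$ almost everywhere. The second
implies $d_k(t)<\rho$, so $x^k(t)$ is always an interior point of the ball.

\medskip\noindent\textit{The multipliers.}
Define the measurable functions
\[
(u^k(t),v^k(t))=\frac{k\,G(x^k(t),t)}{1+\|G(x^k(t),t)\|^2}.
\]
This vector has norm at most $k/2$, so $u^k$ and $v^k$ belong to $L^\infty$.
Each $v_j^k(t)$ is a positive multiple of $g_j^+(x^k(t),t)$, which gives
\eqref{eq:a3} and \eqref{eq:s2}. The gradient of the objective in \eqref{eq:Pk}
vanishes at the interior minimizer $x^k(t)$. By \eqref{eq:gradq}, this reads
\[
\nabla_xL(x^k(t),u^k(t),v^k(t),t)=-2w(t)\bigl(x^k(t)-\bar x(t)\bigr).
\]
By \eqref{eq:d}, the right-hand side tends to zero almost everywhere and has
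norm at most $2c_\phi(t)$. Dominated convergence yields \eqref{eq:s1}. Finally,
\eqref{eq:s1} implies \eqref{eq:a1}, and \eqref{eq:s2} implies \eqref{eq:a2}.
\end{proof}

\begin{remark}
The proof gives some further information.
\begin{itemize}
\item[(a)] From (H2), only measurability and smoothness were used. The modulus
$c_{h,g}$ played no role.
\item[(b)] We have $x^k(t)\in B_r(t)$ for all $k$, as required in the variant of
the theorem stated in \cite[Def.~2.5 and Thm.~2.2]{CQ}.
\item[(c)] The sequence $\{x^k\}$ is bounded in $L^\infty$, and
$u^k(t)\cdot h(x^k(t),t)+v^k(t)\cdot g(x^k(t),t)\ge0$. These are the two
additional properties that the sufficiency theorem for convex problems
\cite[Thm.~3.5]{MMO} requires of an AKKT sequence.
\item[(d)] One can also have $x^k\to\bar x$ in the $L^\infty$ norm. For each
$l\ge1$, run the proof with $\rho=r/(l+1)$ and keep one term for which the
integral in \eqref{eq:s1} is less than $1/l$.
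\end{itemize}
\end{remark}

The next example shows that the norm in \eqref{eq:s1} cannot be replaced by that
of $L^\infty$, and that the points $x^k$ cannot be required to be feasible.

\begin{example}\label{ex}
Consider the problem
\[
\begin{array}{ll}
\text{minimize} & \displaystyle\int_0^1x(t)\,dt\\[2mm]
\text{subject to} & t\,x(t)^2=0~\text{a.e.}~t\in[0,1],\quad
x\in L^\infty([0,1];\R).
\end{array}
\]
Its only feasible solution is $\bar x=0$, which is therefore optimal, and
(H1)--(H2) hold there. We have $\nabla_xL(x,u,t)=1+2tux$. Take $x^k(t)=-1/k$,
with $u^k(t)=k/(2t)$ for $t\ge1/k$ and $u^k(t)=0$ otherwise. Then $\nabla_xL$
equals $1$ on $[0,1/k)$ and $0$ elsewhere, in agreement with
Theorem~\ref{thm:main}.

For arbitrary $x,u\in L^\infty$, however, the function $1+2tu(t)x(t)$ has
$L^\infty$ norm at least $1$, as is seen near $t=0$. If $x$ is feasible, this
function equals $1$ almost everywhere, so no sequence of feasible points
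satisfies \eqref{eq:a1}.
\end{example}

\begin{remark}\label{rem:gap}
The argument in \cite{MMO} asserts, in its equation (13), that the points $x^k$
of the AKKT sequence it constructs are feasible. By Example~\ref{ex}, this is
impossible in general. The assertion comes from using the formula
$\partial\mathrm{d}_{\R_-}(\theta)=N_{\R_-}(\theta)\cap[-1,1]$, which relates
the subdifferential of the distance function to the normal cone, to deduce that
$\theta\le0$. The formula is valid only when $\theta\le0$; for $\theta>0$, the
subdifferential is $\{1\}$. As Theorem~\ref{thm:main} shows, the statement of
\cite[Thm.~3.3]{MMO} is nevertheless correct.
\end{remark}

\section{Conclusion}\label{sec:concl}

Since nothing in (CTP) couples different instants of time, the necessity of the
pw-AKKT conditions can be proved in $\R^n$, without optimal control theory or
nonsmooth analysis. The single family of problems \eqref{eq:Pk} supplies the
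approximating points, explicit multipliers in $L^\infty$, and an error that
tends to zero in $L^1$. The argument relies on this absence of coupling, and it
does not address problems with dynamics, such as those of \cite{AWMP}.

\end{document}
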